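# Elementary proofs of the sharp risk bounds for empirical risk minimization in a convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two main theorems of Lecué and Mendelson on *empirical risk minimization* (ERM) in the convex hull of a finite dictionary. Their lower bound for *model selection aggregation* is derived from three applications of Markov's inequality, and its logarithmic loss is removed. Their upper bound for *convex aggregation* is derived, for an arbitrary dictionary, from an estimate on the Laplace transform of a single bounded random variable. Neither proof uses empirical process theory or gaussian approximation.

## 1 Introduction and main results

This note concerns the risk of least squares over the convex hull of finitely many bounded functions.

Consider a random couple $(X,Y)$ in $\mathcal X\times\mathbb R$ and a sample of $n$ independent copies $(X_i,Y_i)$. The risk and the empirical risk of $f:\mathcal X\to\mathbb R$ are

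$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

A *dictionary* is a set $F$ of $M$ functions on $\mathcal X$. We write $\widehat f$ for any measurable choice of a minimizer of $R_n$ in $\mathrm{conv}(F)$, and compute $R(\widehat f)$ conditionally on the sample. Two benchmarks are of interest:

1. in *Model Selection (MS) aggregation*, the risk is compared with $\min_F R$;
2. in *Convex (C) aggregation*, it is compared with $\min_{\mathrm{conv}(F)}R$.

Tsybakov [16] identified the optimal residual terms. They are $(\log M)/n$ for the first problem and

$$\psi_n^{(C)}(M)=\begin{cases}M/n&\text{if }M\le\sqrt n,\\[2pt] \sqrt{n^{-1}\log(eM/\sqrt n)}&\text{if }M>\sqrt n\end{cases}$$

for the second.

Lecué and Mendelson [11, Theorem A] showed that $\widehat f$ is far from optimal for the (MS) problem. When $\log M\le c_0n^{1/3}$, they exhibit a dictionary for which, with probability greater than $9/12$, the quantity $R(\widehat f)-\min_FR$ is at least a constant times

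$$\psi_n(M)=\begin{cases}M/n&\text{if }M\le\sqrt n,\\[2pt] \big(n\log(eM/\sqrt n)\big)^{-1/2}&\text{if }M>\sqrt n.\end{cases}$$

For $M\ge\sqrt n$ they also prove a matching upper bound for that dictionary, with probability greater than $7/12$. (It is understood that $M\ge2$.) Since $\psi_n(M)\le\psi_n^{(C)}(M)$, both assertions are contained in the case $\psi=\psi_n(M)$ of our first result.

**Theorem A** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $M\ge2$, $\log M\le c_0n$ and $0<\psi\le\psi_n^{(C)}(M)$. Then there are a couple $(X,Y)$ with $|Y|\le 1$ and a dictionary $F$ of $M$ functions bounded by $1$ such that, with probability greater than $4/5$,*

$$c_1\psi\le R(\widehat f)-\min_{f\in F}R(f)\le c_2\psi .$$

The choice $\psi=\psi_n^{(C)}(M)$ closes the logarithmic gap left in [11] between the performances of $\widehat f$ in the two problems.

The proof in [11] is the only earlier one we know for $M>\sqrt n$. It combines a moderate deviation theorem, second order estimates on order statistics, a study of interpolation norms and a chaining bound for quadratic processes. We keep the comparison scheme used in [10, 11] for $M\le\sqrt n$ (see also [2]), and change the dictionary so that this scheme works for all $M$. The dictionary is thus not the orthonormal one of [11], about which we make no claim.

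The second result is the optimality of $\widehat f$ for the (C) problem.

**Theorem B** *Let $F$ be any dictionary of cardinality $M$, and assume that $|Y|\le b$ and $\max_{f\in F}|f(X)|\le b$ almost surely. For every $u>0$, with probability greater than $1-\exp(-u)$,*

$$R(\widehat f)\le\min_{f\in\mathrm{conv}(F)}R(f)+2^{14}b^2\max\Big[\psi_n^{(C)}(M),\frac un\Big].$$

Up to the value of the constant, this is [11, Theorem B] when $F$ is orthogonal and $\log M\le c(b)\sqrt n$. The general case is due to Lecué [9]; see Bellec [3] for fixed design and density estimation. The proof in [9] relies on Talagrand's concentration inequality, symmetrization, contraction and peeling. For $M\le\sqrt n$ these tools are applied to the whole convex hull, following [8]. For $M>\sqrt n$ they are applied to segments joining the points of a grid given by Maurey's empirical method [15], which was brought into aggregation in [14, 16].

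None of these four tools is needed here. For $M>\sqrt n$ we use the grid of [9], but compare each of its points directly with the best function in the convex hull, so the segments disappear. The use of convexity to control variances in such a comparison goes back to [13].

For $M\le\sqrt n$ we integrate one pointwise inequality over the convex hull. The weight in that integral is a localized prior in the sense of Catoni [5]; such priors were used for least squares by Audibert and Catoni [1]. Shrinking a convex set towards the empirical minimizer is a device from online learning [4, 7]. Combining the two allows us to shrink by a factor of only $2$, and this is why no logarithm appears.

We end with some notation. We write $P_n$ for the empirical mean, $\|\cdot\|_{L_2}$ for the norm of $L_2(P^X)$, and $\|\cdot\|_p$ for the $\ell_p$ norm on $\mathbb R^D$. Throughout,

$$m=\min(M,\sqrt n),\qquad L=\log(eM/m)\ge1,\qquad\text{so that}\quad n\psi_n^{(C)}(M)=m\sqrt L .$$

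## 2 On large cubes in the convex hull of few functions

The idea behind Theorem A is the following. When least squares is fitted to pure noise with $D$ orthonormal functions, each coefficient is of order $n^{-1/2}$, and the excess risk is of order $D/n$. One expects the same under any constraint that leaves room for the cube $[-n^{-1/2},n^{-1/2}]^D$. We therefore look for $M$ bounded functions whose convex hull contains such a cube with $D$ of order $m\sqrt L$.

The unit ball of $\ell_1^k(\ell_\infty^d)$ has dimension $kd$ and only $k2^d$ vertices, and it serves this purpose. Mixed sums of this kind are classical examples in convex geometry (cf. [6]).

Assume that $M\ge3$ and $\log M\le10^{-4}n$, and set

$$d=\lfloor L\rfloor,\qquad k=\Big\lfloor\frac m{3\sqrt d}\Big\rfloor,\qquad D=kd .$$

Since $m\ge3$, we have $d\le L\le\log M\le10^{-4}n$. Also $m/(3\sqrt d)\ge1$, because either $m=M$ and $d=1$, or $m=\sqrt n\ge100\sqrt d$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain

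$$k\sqrt d\le\sqrt n,\qquad D\ge\frac{m\sqrt L}9,\qquad k2^d+1\le3k2^{d-1}\le me^{L-1}=M. \tag{2.1}$$

Let $X=(J,\epsilon_1,\dots,\epsilon_k)$ be uniformly distributed on $\{1,\dots,d\}\times\{-1,1\}^k$, and let $Y=1$. The dictionary $F$ contains the function $0$ and the $k2^d$ functions

$$X\mapsto\sigma_J\,\epsilon_l,\qquad \sigma\in\{-1,1\}^d,\quad 1\le l\le k. \tag{2.2}$$

By (2.1) these are at most $M$ functions. If there are fewer, add elements of their convex hull until $|F|=M$.

The $D$ functions

$$\phi_{l,\nu}(X)=\sqrt d\,\epsilon_l\,\mathbb 1_{\{J=\nu\}},\qquad 1\le l\le k,\quad1\le\nu\le d,$$

are centered and orthonormal, and their span contains $F$. We index them by $j=(l,\nu)$ and put $f_\theta=n^{-1/2}\sum_j\theta_j\phi_j$ for $\theta\in\mathbb R^D$. Then

$$R(f_\theta)=1+\frac{\|\theta\|_2^2}n,\qquad\text{and so}\qquad\min_FR=\min_{\mathrm{conv}(F)}R=1. \tag{2.3}$$

**Lemma 2.1** *If $\|\theta\|_\infty\le1$, then $f_\theta\in\mathrm{conv}(F)$.*

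**Proof.** Choose one function in (2.2) for each $l$ and average over $l$. This produces $(k\sqrt d)^{-1}\sum_j\pm\phi_j$ with arbitrary signs. Since $k\sqrt d\le\sqrt n$, the convex hull of these averages contains $f_\theta$. ∎

## 3 Proof of the bounds for (MS) aggregation (Theorem A)

Take $c_0=10^{-4}$. We treat $M\ge3$ using the dictionary of Section 2; the case $M=2$ is in the Appendix. Set $V_j=\sqrt n\,P_n\phi_j$ and $\Gamma_{jj'}=P_n(\phi_j\phi_{j'})$. The matrix $\Gamma$ is positive semidefinite, and

$$n\big(R_n(f_\theta)-1\big)=\langle\Gamma\theta,\theta\rangle-2\langle V,\theta\rangle. \tag{3.1}$$

**Lemma 3.1** *With probability at least $22/25$,*

$$\|V\|_2\le5\sqrt D,\qquad\sum_{j,j'}|\Gamma_{jj'}|\le50D,\qquad\|V\|_1\ge\frac D{200}.$$

**Proof.** We show, by Markov's inequality, that each bound fails with probability at most $1/25$. For the first, note that $\mathbb E\|V\|_2^2=D$.

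For the second, the diagonal entries of $\Gamma$ are nonnegative and have mean $1$. An off-diagonal entry vanishes unless $j$ and $j'$ have the same $\nu$. In that case $\phi_j\phi_{j'}$ is centered with variance $d$, so $\mathbb E|\Gamma_{jj'}|\le\sqrt{d/n}$. By (2.1),

$$\mathbb E\sum_{j,j'}|\Gamma_{jj'}|\le D+Dk\sqrt{d/n}\le2D .$$

For the third, fix $j=(l,\nu)$ and let $N$ be the number of observations with $J=\nu$. Given $N$, the variable $\sqrt{n/d}\,V_j$ is a sum of $N$ independent random signs. For $N\in\{2r-1,2r\}$, the largest atom of such a sum is

$$\prod_{i=1}^r\frac{2i-1}{2i}\le\prod_{i=1}^r\sqrt{\frac{2i-1}{2i+1}}\le\frac1{\sqrt{N+1}},$$

and an interval $[-x,x]$ contains at most $x+1$ of its atoms. Moreover,

$$\mathbb E\frac1{N+1}=\int_0^1\Big(1-\frac{1-t}d\Big)^n\,\mathrm dt\le\frac dn .$$

By Jensen's inequality and since $d\le10^{-4}n$,

$$\mathbb P\Big(|V_j|\le\frac1{100}\Big)\le\Big(\frac1{100}\sqrt{\frac nd}+1\Big)\sqrt{\frac dn}\le\frac1{50}.$$

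Hence, with probability at least $24/25$, at least $D/2$ of the $|V_j|$ exceed $1/100$. ∎

**Proof of Theorem A.** Multiplying $Y$ and all the functions of $F$ by $\tau\in(0,1]$ multiplies all risks and empirical risks by $\tau^2$. It is therefore enough to consider $\psi=\psi_n^{(C)}(M)$.

Work on the event of Lemma 3.1 and write $\widehat f=f_{\widehat\theta}$. By Lemma 2.1, $R_n(\widehat f)\le R_n(f_\theta)$ for $\theta=10^{-4}(\operatorname{sgn}V_j)_j$. Applying (3.1) to both functions,

$$-10\sqrt D\,\|\widehat\theta\|_2\le n\big(R_n(\widehat f)-1\big)\le10^{-8}\sum_{j,j'}|\Gamma_{jj'}|-2\cdot10^{-4}\|V\|_1\le-5\cdot10^{-7}D .$$

Thus $\|\widehat\theta\|_2\ge5\cdot10^{-8}\sqrt D$, and by (2.3) and (2.1),

$$R(\widehat f)-\min_FR=\frac{\|\widehat\theta\|_2^2}n\ge c_1\psi_n^{(C)}(M).$$

The two minima in (2.3) coincide and $n\psi_n^{(C)}(M)\ge2$. The upper bound therefore follows from Theorem B with $u=3$, which is proved independently below. Both bounds hold with probability at least $22/25-e^{-3}>4/5$. ∎

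## 4 Proof of Theorem B

By homogeneity we may assume that $b=1$. Let $K=\mathrm{conv}(F)$, let $f^*$ minimize $R$ in $K$, and set

$$\mathcal E(f)=R(f)-R(f^*),\qquad\mathcal E_n(f)=R_n(f)-R_n(f^*).$$

The functional $\mathcal E_n$ is convex, and $\mathcal E_n(\widehat f)\le0$. We will prove that

$$\mathbb E\exp\big(2^{-13}n\,\mathcal E(\widehat f)\big)\le\exp\big(n\psi_n^{(C)}(M)\big), \tag{4.1}$$

from which the theorem follows by Markov's inequality.

Expanding the square gives

$$\mathcal E(f)=\|f-f^*\|_{L_2}^2+a(f),\qquad a(f)=2\,\mathbb E\big[(f^*(X)-Y)(f-f^*)(X)\big]. \tag{4.2}$$

The functional $a$ is affine. It is nonnegative on $K$, because $a(f)$ is the derivative of $R$ at the minimizer $f^*$ in the direction $f-f^*$. The following standard estimate is the only concentration result we use.

**Lemma 4.1** *For every fixed $f\in K$ and $|t|\le1/4$,*

$$\mathbb E\exp\big(tn\,\mathcal E_n(f)\big)\le\exp\big((t+16t^2)\,n\,\mathcal E(f)\big).$$

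**Proof.** The variable $\mathcal L=(Y-f(X))^2-(Y-f^*(X))^2$ has mean $\mathcal E(f)$, and satisfies $|\mathcal L|\le4$ and $|\mathcal L|\le4|f-f^*|(X)$. By (4.2), $\mathbb E\mathcal L^2\le16\,\mathcal E(f)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{t\mathcal L}\le1+(t+16t^2)\mathcal E(f)$. Now use $1+x\le e^x$ and independence. ∎

### 4.1 The case $M>\sqrt n$

Here $n\psi_n^{(C)}(M)=\sqrt{nL}$. Since $\mathcal E\le4$ on $K$, (4.1) is trivial when $L>n$. Otherwise, $q=\lceil\sqrt{n/L}\,\rceil$ satisfies $q\le M$ and $q\le2\sqrt{n/L}$. Let $G\subset K$ be the set of averages of $q$ elements of $F$, with repetitions allowed. Then

$$|G|\le\binom{M+q-1}q\le\Big(\frac{2eM}q\Big)^q\le\big(2\sqrt L\,e^L\big)^q\le e^{2Lq}\le e^{4\sqrt{nL}} .$$

Fix the sample and write $\widehat f$ as a convex combination of elements of $F$. Draw $q$ elements independently according to the weights of this combination. Let $g\in G$ be their average, and let $\mathbb E'$ be the expectation over the draw. Then $\mathbb E'g=\widehat f$, so

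$$\mathbb E'(y-g(x))^2=(y-\widehat f(x))^2+\mathrm{Var}'(g(x)).$$

The last term lies in $[0,1/q]$ wherever the dictionary is bounded by $1$. Consequently, almost surely, $\mathbb E'\mathcal E(g)\ge\mathcal E(\widehat f)$ and $\mathbb E'\mathcal E_n(g)\le1/q$. It follows that

$$\mathcal E(\widehat f)\le\frac2q+\max_{g\in G}\big(\mathcal E(g)-2\mathcal E_n(g)\big).$$

By Lemma 4.1 with $t=-1/32$, each fixed $g\in G$ satisfies $\mathbb E\exp\big(\tfrac n{64}(\mathcal E(g)-2\mathcal E_n(g))\big)\le1$. Bounding the maximum of the exponentials by their sum,

$$\mathbb E\exp\Big(\frac n{64}\,\mathcal E(\widehat f)\Big)\le e^{n/(32q)}\,|G|\le e^{5\sqrt{nL}} .$$

This implies (4.1) by Jensen's inequality. ∎

### 4.2 The case $M\le\sqrt n$

For $f\in K$, consider the midpoint $g=(f+\widehat f)/2\in K$. We have

$$2\,\mathcal E_n(g)\le\mathcal E_n(f)\qquad\text{and}\qquad\mathcal E(\widehat f)\le8\,\mathcal E(g)+2\,\mathcal E(f). \tag{4.3}$$

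The first inequality holds because $\mathcal E_n$ is convex and $\mathcal E_n(\widehat f)\le0$. The second follows from (4.2), since $\widehat f=2g-f$ gives

$$a(\widehat f)\le2a(g)\qquad\text{and}\qquad\|\widehat f-f^*\|_{L_2}^2\le8\|g-f^*\|_{L_2}^2+2\|f-f^*\|_{L_2}^2 .$$

Put $U=8\mathcal E-32\mathcal E_n$, $W=16\mathcal E_n-38\mathcal E$ and $s=2^{-13}n$. By (4.3), $\mathcal E(\widehat f)-40\,\mathcal E(f)\le U(g)+W(f)$, and therefore

$$e^{s\mathcal E(\widehat f)}\,e^{-40s\mathcal E(f)}\le\tfrac12e^{2sU(g)}+\tfrac12e^{2sW(f)} .$$

Integrate over $f\in K$ with respect to the Lebesgue measure on the affine hull of $K$, whose dimension is at most $M-1$. (If $K$ is a point, there is nothing to prove.) The map $f\mapsto g$ is a homothety of ratio $1/2$ that sends $K$ into itself, so a change of variables gives

$$e^{s\mathcal E(\widehat f)}\int_Ke^{-40s\mathcal E(f)}\,\mathrm df\le2^{M-2}\int_Ke^{2sU(f)}\,\mathrm df+\frac12\int_Ke^{2sW(f)}\,\mathrm df. \tag{4.4}$$

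The right-hand side no longer involves $\widehat f$. For each fixed $f\in K$, Lemma 4.1 with $t=-1/128$ and with $t=1/256$ gives

$$\mathbb Ee^{2sU(f)}\le e^{(16-56)s\mathcal E(f)},\qquad\mathbb Ee^{2sW(f)}\le e^{(34-76)s\mathcal E(f)},$$

and both bounds are at most $e^{-40s\mathcal E(f)}$. Take expectations in (4.4) and apply Fubini's theorem. The positive deterministic factor $\int_Ke^{-40s\mathcal E(f)}\,\mathrm df$ cancels, leaving

$$\mathbb Ee^{s\mathcal E(\widehat f)}\le2^{M-2}+\tfrac12\le e^M .$$

This is (4.1). ∎

## Appendix

It remains to prove Theorem A for $M=2$. As before, it suffices to take $\psi=\psi_n^{(C)}(2)$, which equals $2/n$ because $\log 2\le c_0n$. We use a set that the sample is likely to miss, as in [12, Proposition 1.6].

Let $Y=1$ and $p=1/(10n)$. Let $h$ equal $-1$ on a set of probability $p$ and $p/(1-p)$ elsewhere, and take $F=\{0,h\}$. Since $h$ is centered, $0$ minimizes the risk in both $F$ and $\mathrm{conv}(F)$.

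With probability at least $9/10$, no observation falls in the small set. Then $R_n(th)=\big(1-tp/(1-p)\big)^2$ is strictly decreasing in $t\in[0,1]$. Hence $\widehat f=h$, and

$$R(\widehat f)-\min_FR=\|h\|_{L_2}^2\ge p=\psi/20 .$$

The upper bound follows from Theorem B with $u=3$, as in Section 3. ∎
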